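# A short proof of the convex complexity bounds for a multiobjective trust-region method, under a corrected step condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garmanjani stated that the multiobjective trust-region method of Villacorta et al. finds an $\epsilon$–Pareto critical point in $\mathcal O(\epsilon^{-1})$ iterations for convex objectives and in $\mathcal O(\log\epsilon^{-1})$ iterations for strongly convex ones. We show that both statements are false under the Pareto–Cauchy decrease condition assumed there, already for two strongly convex quadratics in the plane. We then give a short, self-contained proof of both bounds under a corrected step condition. This condition holds whenever the trust-region subproblem is solved exactly or to a fixed fraction of its optimal decrease, and for one objective it follows from the usual Cauchy decrease. The other assumptions are Lipschitz gradients, bounded model Hessians and, in the convex case, a bounded level set. A single recursion for a shifted optimality gap bounds the criticality measure and the gap together.

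**Keywords:** trust-region methods, multiobjective optimization, worst-case complexity, convexity, Cauchy decrease

**AMS Subject Classification (2020):** 90C25, 90C29, 90C30, 90C60

## 1 Introduction

A multiobjective problem asks for a compromise between several functions that usually have no common minimizer. Many algorithms for such problems avoid fixing weights beforehand and instead obtain each step from a min–max subproblem. Examples are the steepest descent method of Fliege and Svaiter [1] and the trust-region method TRMP of Villacorta, Oliveira and Soubeyran [2].

We study the worst-case complexity (WCC) of TRMP for the problem

$$\min_{x\in\mathbb R^n}\ (f_1(x),\dots,f_m(x)),$$

with continuously differentiable components $f_i$, $i\in I:=\{1,\dots,m\}$. The method decreases $\phi:=\max_{i\in I}f_i$, and criticality is measured by

$$\omega(x):=-\min_{\|u\|\le1}\ \max_{i\in I}\ \nabla f_i(x)^\top u\ \ge 0. \tag{1}$$

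A point $x$ is *$\epsilon$–Pareto critical* if $\omega(x)\le\epsilon$.

For one objective, $\omega$ is the norm of the gradient, and trust-region methods need $\mathcal O(\epsilon^{-2})$ iterations in general [3]. Convexity and strong convexity improve this to $\mathcal O(\epsilon^{-1})$ and $\mathcal O(\log\epsilon^{-1})$ [4, 5]. Recent work treats convex objectives under other smoothness assumptions [6, 7].

For several objectives, the bound $\mathcal O(\epsilon^{-2})$ for TRMP is due to Grapiglia, Yuan and Yuan [8]. The main result of Garmanjani [9, Theorems 3.2 and 4.2, Corollaries 3.2 and 4.2] asserts that the two improved bounds also carry over.

That result needs a correction. The text of [9] describes the step as a solution of the trust-region subproblem, but its formal hypothesis asks only for the Pareto–Cauchy decrease (4) below. **Under that hypothesis the result is false** (Theorem 5.1), so we do not prove it as printed. We prove all of its conclusions, together with the bounds on the optimality gap of $\phi$, with Assumption 2.2 in place of (4). No other hypothesis is strengthened. Assumption 2.2 covers exact and inexact solutions of the subproblem. It also follows from (4) at every iterate where the identity claimed in [9, Lemma 3.1] is true, and the argument of [9] rests on that identity.

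The argument of [9] uses subdifferential calculus and Lagrangian duality to derive a rate for the gap $\Theta_k=\phi(x_k)-\min\phi$. Following [5, 10], it then splits the successful iterations into two halves, selects a good iterate from the second half, and distinguishes two cases according to the radius. We need none of these devices. In the convex case, as long as $\omega$ stays above $\epsilon$, each successful iteration reduces the *shifted gap* $a_k=\Theta_k+D\epsilon$ by a fixed multiple of $a_k^2$, where $D$ bounds the level set. Thus $1/a_k$ grows by a constant each time, and it cannot exceed $1/(D\epsilon)$. In the strongly convex case the shift is of order $\epsilon^2$, and $a_k$ contracts geometrically.

The other ingredients are known.

- The lower bound on the radius and the count of unsuccessful iterations follow the classical pattern [3, 11], used for convex problems in [4, 5, 9].
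- Telescoping reciprocals is the textbook analysis of gradient descent [12, Section 2.1.5].
- Testing a model on the segment towards a minimizer is familiar from [13]. Sirotenko [6] bounds the trust-region model decrease by the gap for one smooth objective.
- Assumption 2.2 uses the model that defines Nesterov's gradient mapping for minimax problems [12, Section 2.3]. It is analogous to the proximal Cauchy condition of [14].

We know of no earlier source for the counterexample or for the shift, although the latter is elementary and may be folklore.

Section 2 states the algorithm and proves two lemmas. Sections 3 and 4 treat the convex and strongly convex cases. Section 5 gives the counterexample, on which the preceding proofs do not depend, and Section 6 concludes.

**Notation.** Vector norms are Euclidean and matrix norms are spectral. When $\phi$ has a minimizer $x_*$, we write $\Theta_k:=\phi(x_k)-\phi(x_*)$. The symbol $\mathcal O$ refers to $\epsilon\downarrow0$, with the problem, the starting data and the parameters fixed.

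## 2 TRMP algorithm and preliminary results

At the iterate $x_k$, given a symmetric matrix $H_k$ and a radius $\Delta_k>0$, let

$$\ell_k(d):=\max_{i\in I}\{f_i(x_k)+\nabla f_i(x_k)^\top d\},\qquad m_k(d):=\ell_k(d)+\tfrac12d^\top H_kd .$$

The trust-region subproblem is

$$\min\ m_k(d)\quad\text{subject to}\quad d\in\mathcal B_k:=\{d:\|d\|\le\Delta_k\}. \tag{2}$$

**Algorithm 2.1 (TRMP [2]).** Fix $x_0$, $\Delta_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3$. For $k=0,1,\dots$:

1. Choose $H_k$ and an approximate solution $d_k\in\mathcal B_k$ of (2). Put $p_k:=m_k(0)-m_k(d_k)$, and stop if $p_k\le0$.
2. Put $\rho_k:=(\phi(x_k)-\phi(x_k+d_k))/p_k$. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+d_k$. Otherwise $x_{k+1}=x_k$.
3. Choose
$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\gamma_3\Delta_k)&\text{if }\rho_k\ge\eta_2,\\ [\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k<\eta_1.\end{cases}$$

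The stopping test is included only so that $\rho_k$ has a positive denominator. The values $\phi(x_k)$ are nonincreasing. When the iterations $0,\dots,N-1$ have been completed, with $N\ge1$, we let $s_N$ be the number of successful ones and put

$$\delta_N:=\min_{0\le k<N}\omega(x_k).$$

**Assumption 2.1** *There is $L\ge1$ such that every $\nabla f_i$ is $L$-Lipschitz and $1+\|H_k\|\le L$ for all $k$.*

This follows from Assumptions 2.1–2.3 of [9], with $L$ equal to the constant $\kappa_H$ used there.

**Assumption 2.2** *There is $\kappa\in(0,1]$ such that, for all $k$,*

$$p_k\ \ge\ \kappa\Big(\phi(x_k)-\ell_k(d)-\frac L2\|d\|^2\Big)\qquad\text{for all }d\in\mathcal B_k. \tag{3}$$

This replaces the *Pareto–Cauchy condition* [9, Assumption 2.4], which reads

$$p_k\ >\ \kappa\,\omega(x_k)\min\Big\{\frac{\omega(x_k)}{1+\|H_k\|},\Delta_k\Big\}. \tag{4}$$

**Remark 2.1** Under Assumption 2.1, each of the following implies (3).

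(a) *The step solves (2), or achieves the fraction $\kappa$ of the optimal decrease in (2).* Indeed, $m_k(d)\le\ell_k(d)+\frac L2\|d\|^2$.

(b) *The step is at least as good for $m_k$ as the minimizer over $\mathcal B_k$ of $\ell_k(d)+\frac12(1+\|H_k\|)\|d\|^2$.* This function lies between $m_k(d)$ and $\ell_k(d)+\frac L2\|d\|^2$. So one convex subproblem enforces (3), even if $H_k$ is indefinite and $L$ is unknown.

(c) *The step satisfies (4), and $\omega(x_k)=\|g\|$ for some $g\in\operatorname{conv}\{\nabla f_i(x_k):f_i(x_k)=\phi(x_k)\}$.* Here $\ell_k(d)\ge\phi(x_k)+g^\top d$, so the bracket in (3) is at most
$$\omega(x_k)\|d\|-\tfrac L2\|d\|^2\le\omega(x_k)\min\{\omega(x_k)/L,\Delta_k\}.$$
Such a $g$ always exists when $m=1$. Its existence for every $m$ is the incorrect claim of [9, Lemma 3.1].

The first lemma tests (3) along two directions: that of steepest descent and that of a minimizer.

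**Lemma 2.1** *Let Assumptions 2.1 and 2.2 hold. The inequality*

$$p_k\ \ge\ \frac\kappa2\,v\min\Big\{\frac vL,\Delta_k\Big\} \tag{5}$$

*holds in each of the following cases:*

*(i) $0\le v\le\omega(x_k)$;*

*(ii) the $f_i$ are convex, $x_*$ minimizes $\phi$, and $v=\Theta_k/R$ for some $R>0$ with $\|x_k-x_*\|\le R$ and $\Theta_k\le LR^2$.*

**Proof.** Put $r=\min\{v/L,\Delta_k\}$. It suffices to find $d$ with $\|d\|\le r$ and $\ell_k(d)\le\phi(x_k)-rv$, because (3) then gives $p_k\ge\kappa r(v-Lr/2)\ge\kappa rv/2$.

In case (i), take $d=ru$, where $u$ attains the minimum in (1). In case (ii), take $d=t(x_*-x_k)$ with $t=r/R\le\Theta_k/(LR^2)\le1$. By convexity,

$$\ell_k(d)\le\phi(x_k+d)\le\phi(x_k)-t\Theta_k=\phi(x_k)-rv.\qquad\blacksquare$$

In particular, if the algorithm stops at $x_k$, then $\omega(x_k)=0$. In the convex case also $\Theta_k=0$, by (ii) with $R$ large. Stopping therefore does not affect the bounds below.

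Fix $G>0$ with $\|\nabla f_i(x_0)\|\le G$ for all $i$. Then

$$\omega(x_0)\le G\qquad\text{and, in the convex case,}\qquad\Theta_0\le G\|x_0-x_*\|. \tag{6}$$

The second estimate follows from the gradient inequality for an $f_i$ with $f_i(x_0)=\phi(x_0)$. Define

$$\kappa_1:=\min\Big\{\frac{\Delta_0}G,\ \frac{\gamma_1\kappa(1-\eta_2)}{2L}\Big\},\qquad\kappa_2:=\frac{\eta_1\kappa\kappa_1}2 .$$

The second lemma is the usual trust-region bookkeeping, with a threshold that is allowed to decrease.

**Lemma 2.2** *Let Assumption 2.1 hold and suppose that $N$ iterations have been completed. Let $G\ge v_0\ge\dots\ge v_N\ge0$, and suppose that (5) holds with $v=v_k$ for every $k<N$. Then*

$$\phi(x_k)-\phi(x_{k+1})\ge\kappa_2v_k^2\qquad\text{for every successful }k<N, \tag{7}$$

*and, if $v_N>0$,*

$$N\log\frac1{\gamma_2}\ \le\ s_N\log\frac{\gamma_3}{\gamma_2}+\log\frac{\Delta_0}{\kappa_1v_N}. \tag{8}$$

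**Proof.** We show by induction that $\Delta_k\ge\kappa_1v_k$ for $k\le N$. This is true for $k=0$. If $\rho_k\ge\eta_2$, then $\Delta_{k+1}\ge\Delta_k\ge\kappa_1v_{k+1}$. Suppose that $\rho_k<\eta_2$. Assumption 2.1 gives

$$\phi(x_k+d_k)\le\ell_k(d_k)+\tfrac L2\|d_k\|^2\le m_k(d_k)+L\Delta_k^2,$$

and hence

$$(1-\eta_2)\frac\kappa2v_k\min\Big\{\frac{v_k}L,\Delta_k\Big\}\le(1-\rho_k)p_k=\phi(x_k+d_k)-m_k(d_k)\le L\Delta_k^2 .$$

Whichever term attains the minimum, $\Delta_k\ge\kappa(1-\eta_2)v_k/(2L)$. Thus $\Delta_{k+1}\ge\gamma_1\Delta_k\ge\kappa_1v_{k+1}$, which completes the induction.

Since $\kappa_1\le1/L$, inequality (5) now gives $p_k\ge\kappa\kappa_1v_k^2/2$, and (7) follows from $\rho_k\ge\eta_1$. For (8), take logarithms in $\kappa_1v_N\le\Delta_N\le\Delta_0\gamma_3^{s_N}\gamma_2^{N-s_N}$. ∎

## 3 WCC under convexity

**Assumption 3.1** *Each $f_i$ is convex, $\phi$ has a minimizer $x_*$, and there is $D\ge1$ such that $\|x-x_*\|\le D$ whenever $\phi(x)\le\phi(x_0)$.*

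This is Assumption 3.1 of [9]. We enlarge $D$, if necessary, so that $\Theta_0\le LD^2$.

**Theorem 3.1** *Let Assumptions 2.1, 2.2 and 3.1 hold. After $N\ge1$ iterations of Algorithm 2.1,*

$$s_N\,(\Theta_N+D\delta_N)\ \le\ \frac{4D^2}{\kappa_2}. \tag{9}$$

*Consequently, within $\mathcal O(\epsilon^{-1})$ iterations, successful or not, the algorithm produces an iterate with $\omega(x_k)\le\epsilon$ and an iterate with $\Theta_k\le\epsilon$.*

**Proof.** For $k\le N$ put

$$v_k=\max\{\delta_N,\Theta_k/D\},\qquad a_k=\Theta_k+D\delta_N\le2Dv_k .$$

Both sequences are nonincreasing. By (6) and Lemma 2.1, the $v_k$ satisfy the hypotheses of Lemma 2.2. We may assume that $a_N>0$. For each successful $k<N$, (7) gives

$$\frac1{a_{k+1}}-\frac1{a_k}=\frac{\phi(x_k)-\phi(x_{k+1})}{a_ka_{k+1}}\ge\frac{\kappa_2v_k^2}{a_k^2}\ge\frac{\kappa_2}{4D^2}.$$

The other iterations leave $a_k$ unchanged. Summing yields $1/a_N\ge s_N\kappa_2/(4D^2)$, which is (9).

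If $\delta_N>\epsilon$ or $\Theta_N>\epsilon$, then $s_N\le4D^2/(\kappa_2\epsilon)$ and $v_N\ge\epsilon/D$. So (8) gives $N=\mathcal O(\epsilon^{-1})$. ∎

## 4 WCC under strong convexity

**Assumption 4.1** *There is $\mu>0$ such that $f_i-\frac\mu2\|\cdot\|^2$ is convex for every $i\in I$.*

Under Assumption 2.1 this forces $\mu\le L$. The function $\phi-\frac\mu2\|\cdot\|^2$ is a maximum of convex functions, so $\phi$ is $\mu$-strongly convex. It therefore has a minimizer $x_*$ and grows quadratically around it:

$$\|x_k-x_*\|\le R_k:=\sqrt{2\Theta_k/\mu}. \tag{10}$$

**Theorem 4.1** *Let Assumptions 2.1, 2.2 and 4.1 hold. After $N\ge1$ iterations of Algorithm 2.1,*

$$\Theta_N+\frac2\mu\delta_N^2\ \le\ \frac{4G^2}\mu\exp\Big(-\frac{\kappa_2\mu}4s_N\Big). \tag{11}$$

*Consequently, within $\mathcal O(\log\epsilon^{-1})$ iterations, successful or not, the algorithm produces an iterate with $\omega(x_k)\le\epsilon$ and an iterate with $\Theta_k\le\epsilon$.*

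**Proof.** For $k\le N$ put

$$v_k=\max\Big\{\delta_N,\sqrt{\mu\Theta_k/2}\Big\},\qquad a_k=\Theta_k+\frac2\mu\delta_N^2\le\frac4\mu v_k^2 .$$

When $\Theta_k>0$, we have $\sqrt{\mu\Theta_k/2}=\Theta_k/R_k$ and $\Theta_k=\mu R_k^2/2\le LR_k^2$. By (6), (10) and Lemma 2.1, the $v_k$ thus satisfy the hypotheses of Lemma 2.2. For each successful $k<N$, (7) gives

$$a_{k+1}\le a_k-\kappa_2v_k^2\le(1-\kappa_2\mu/4)\,a_k\le e^{-\kappa_2\mu/4}a_k .$$

Since $a_0\le4G^2/\mu$, this proves (11).

If $\delta_N>\epsilon$ or $\Theta_N>\epsilon$, then (11) gives $s_N=\mathcal O(\log\epsilon^{-1})$, and $v_N\ge\min\{\epsilon,\sqrt{\mu\epsilon/2}\}$. So (8) gives $N=\mathcal O(\log\epsilon^{-1})$. ∎

The restriction $\mu<(1+\kappa_H)/2$ imposed in [9] is not needed.

## 5 WCC under the Pareto–Cauchy condition alone

We now show that Assumption 2.2 cannot be replaced by (4). Write $x=(y,z)\in\mathbb R^2$ and let

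$$f_1(x)=\tfrac12(y^2+z^2),\qquad f_2(x)=\tfrac12\big((y-3)^2+4z^2\big). \tag{12}$$

At $x=(2,0)$ the two gradients point in opposite directions, so $\omega(x)=0$. However, $\phi=f_1$ near this point, so $\partial\phi(x)=\{(2,0)\}$. This contradicts [9, Lemma 3.1], according to which $\omega(x)$ is always the norm of a subgradient of $\phi$. The reason is that $\omega$ involves all the gradients, whereas $\partial\phi$ involves only the active ones. The next theorem shows that the complexity bounds fail as well.

**Theorem 5.1** *Let $(\tau_k)$ be positive and nonincreasing, with $\sum_{k\ge0}\tau_k^2\le\frac12$. For any admissible $\eta_1,\eta_2,\gamma_1,\gamma_2,\gamma_3$, there is a run of Algorithm 2.1 on (12) such that, for all $k$:*

*(i) $\Delta_k=2$, $\|H_k\|\le4$ and $\rho_k>1$;*

*(ii) $d_k$ minimizes $m_k$ along the steepest descent direction given by (1), and (4) holds with $\kappa=\frac12$;*

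*(iii) $\omega(x_k)>\tau_k$ and $\Theta_k\ge\frac78$.*

**Proof.** Let $x\in Q:=[2,3]\times[-1,1]$ with $z\ne0$. Then $f_1(x)-f_2(x)=\frac32(2y-3-z^2)\ge0$, so $\phi(x)=f_1(x)$. With $\lambda=\frac{y-z^2}{3(1+z^2)}\in[0,1]$, put

$$g:=(1-\lambda)\nabla f_1(x)+\lambda\nabla f_2(x)=\frac{(y+1)z}{1+z^2}\,(z,1).$$

Both $\nabla f_1(x)=(y,z)$ and $\nabla f_2(x)=(y-3,4z)$ have inner product $(y+1)z$ with $(z,1)$. Therefore

$$\nabla f_1(x)^\top g=\nabla f_2(x)^\top g=\|g\|^2. \tag{13}$$

For $\|u\|\le1$ we have $\max_i\nabla f_i(x)^\top u\ge g^\top u\ge-\|g\|$, and by (13) equality holds at $u=-g/\|g\|$. So this is the steepest descent direction, and

$$\omega(x)=\|g\|=\frac{(y+1)|z|}{\sqrt{1+z^2}}>|z|. \tag{14}$$

Put $\sigma_k=\tau_k+\tau_{k+1}$, and define $x_k=(y_k,z_k)$ and $h_k$ by

$$y_0=3,\qquad y_{k+1}=y_k-\tau_k\sigma_k,\qquad z_k=(-1)^k\tau_k,\qquad h_k=\frac{(y_k+1)\tau_k}{(1+\tau_k^2)\sigma_k}.$$

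Since $\sum\tau_k\sigma_k\le2\sum\tau_k^2\le1$, every $x_k$ lies in $Q$, and $0<h_k\le4$. Let $H_k$ be $h_k$ times the identity, let $g_k$ be the vector $g$ at $x_k$, and take

$$d_k:=-g_k/h_k=(-1)^{k+1}\sigma_k\,(z_k,1)=x_{k+1}-x_k .$$

Then $\|d_k\|^2\le4\tau_k^2(1+\tau_k^2)\le3$, so the step is feasible for $\Delta_k=2$. By (13),

$$m_k(-tg_k)=\phi(x_k)-\big(t-\tfrac12h_kt^2\big)\|g_k\|^2,$$

which is minimized at $t=1/h_k$. Hence

$$p_k=\frac{\omega(x_k)^2}{2h_k}=\frac12(y_k+1)\tau_k\sigma_k .$$

The first expression exceeds $\omega(x_k)^2/(2(1+h_k))$, which proves (ii). Since $|z_{k+1}|\le|z_k|$ and $y_{k+1}\ge2$,

$$\phi(x_k)-\phi(x_{k+1})\ge\tfrac12(y_k^2-y_{k+1}^2)=\tfrac12(y_k+y_{k+1})\tau_k\sigma_k>p_k .$$

Thus $\rho_k>1$, the step is accepted, and $\Delta_{k+1}=2$ is allowed. This proves (i). Finally, (iii) follows from (14), $\phi(x_k)\ge2$ and $\phi(\frac32,0)=\frac98$. ∎

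These runs satisfy every hypothesis of [9], with $\kappa_H=5$ and with strong convexity modulus $1$ for both functions. For $\tau_k=\frac13(k+1)^{-2/3}$ we have $\sum\tau_k^2\le\frac49$, and $\omega(x_k)\le\epsilon$ requires $k+1>(3\epsilon)^{-3/2}$. Moreover, $\Theta_k$ does not tend to zero. This one run contradicts Theorems 3.1, 3.2, 4.1 and 4.2 of [9] and their corollaries.

**Remark 5.1** For any $q\in(0,2)$, the choice $\tau_k=c(k+1)^{-1/q}$ with small $c>0$ gives a run that needs at least $(c/\epsilon)^q-1$ iterations. Conversely, if Assumption 2.1 and (4) hold and $\phi$ is bounded below, Lemma 2.2 with $v_k=\epsilon$ recovers the bound $\mathcal O(\epsilon^{-2})$ of [8]. Under (4), the best possible exponent is therefore $2$, even for strongly convex objectives.

## 6 Conclusions

Under Assumptions 2.1 and 2.2, TRMP has complexity $\mathcal O(\epsilon^{-1})$ for convex objectives with a bounded level set, and $\mathcal O(\log\epsilon^{-1})$ for strongly convex objectives. Each bound comes from one recursion for a shifted gap and applies to both Pareto criticality and the optimality gap of $\phi$. For several objectives, some strengthening of the Pareto–Cauchy condition is unavoidable, and solving the subproblem to a fixed fraction of its optimal decrease is enough.
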